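\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\vx}{\vec{x}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Algorithmic statistics for several strings:\\
possible profiles and the largest gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tuple of $l$ strings can be explained as $l$ independent outcomes of one
experiment, or as a single piece of data. Algorithmic statistics therefore
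assigns two profiles to it. Milovanov showed that the first profile is not
determined by the second, even together with the complexities and the profiles of
the individual strings: two pairs of $2n$-bit strings may agree in all these data
and have profiles at distance $0.5n$. We find how far this result can be taken.

First, we describe, with logarithmic precision, all pairs of curves that occur as
the two profiles of a tuple (Theorem~\ref{main}). There is exactly one
non-obvious constraint: where the second curve falls with slope $s$, the first
falls with slope at most $ls+l-1$. As a corollary, the distance $0.5n$ occurs
even between pairs whose mutual information is fully extractable.

Second, we construct pairs for which the distance is $n-O(\log n)$, and prove
that it never exceeds $n+O(\log n)$ (Theorem~\ref{gap}).
\end{abstract}

\section{Introduction and notation}

Let $\vx=(x_1,\dots,x_l)$ be a tuple of $n$-bit strings, which we want to explain
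as the results of $l$ independent runs of the same experiment. An explanation is
a probability distribution $P$ on strings, with finite support and rational
values. It is good if it is simple and gives the tuple a large likelihood.

Simplicity is measured by plain Kolmogorov complexity $C(\cdot)$; see~\cite{SUV}
for its basic properties. We write $\B=\{0,1\}$, and logarithms are binary. The
number $l$ is fixed, and constants in $O(\cdot)$ may depend on it.
Following Milovanov~\cite{Mil}, the \emph{optimality deficiency} of $P$ is
$$
\delta(\vx,P)=C(P)-\log\bigl(P(x_1)\cdots P(x_l)\bigr)-C(\vx),
$$
and the \emph{profile} $P_{\vx}$ consists of those $(a,b)\in\N^2$ for which some
$P$ has $C(P)\le a$ and $\delta(\vx,P)\le b$. For $l=1$ this is the usual,
one-dimensional, profile of a string. In particular, the concatenation $[\vx]$ of
$x_1,\dots,x_l$ has a one-dimensional profile $P_{[\vx]}$. The \emph{distance}
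between subsets of $\N^2$ is the Hausdorff distance in the $L_\infty$-norm; sets
at distance at most $\epsilon$ are \emph{$\epsilon$-close}.

For one string the possible profiles are known. Vereshchagin and
Vit\'anyi~\cite{VV04} proved that every non-increasing curve that reaches zero is
the boundary of some profile, up to a logarithmic term and the complexity of the
curve. For two strings, Milovanov~\cite[Section~3.1]{Mil} asked whether
$P_{x_1,x_2}$ can be recovered from the \emph{one-dimensional data}
\begin{equation}\label{data}
C(x_1),\quad C(x_2),\quad C(x_1,x_2),\quad
P_{x_1},\quad P_{x_2},\quad P_{[x_1,x_2]}.
\end{equation}
He showed that it cannot. His example compares two random $2n$-bit strings that
share a half with a random incident line and point in a finite plane. The
data~\eqref{data} agree with logarithmic precision. However, the mutual
information of the line and the point cannot be extracted~\cite{Chernov}, and
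this puts the two profiles at distance at least $0.5n-O(\log n)$.

This example leaves open what the one-dimensional data do say about the profile
of a tuple. Earlier work covers two special situations. The theorem on restricted
families of models in~\cite{VV10} (see also~\cite{VS}), applied to Cartesian
products, gives tuples for which $P_{\vx}$ and $P_{[\vx]}$ follow the \emph{same}
prescribed curve, with precision $O(\sqrt{n\log n})$. Work on common information
gives pairs whose mutual information is as hard to extract as
possible~\cite{Muchnik,Chernov}, including stochastic ones~\cite{Raz}.

In Section~\ref{sec:shapes} we find all possible joint shapes of $P_{\vx}$ and
$P_{[\vx]}$ for every $l\ge2$, both for arbitrary and for incompressible strings
(Theorem~\ref{main}). The strings that realize a shape have length linear in its
dimensions; we do not determine the least possible length. In
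Section~\ref{sec:gap} we return to pairs with the same data~\eqref{data}. We show
that non-extractable information is not needed for the distance $0.5n$
(Corollary~\ref{extract}), and that the largest possible distance is
$n\pm O(\log n)$ (Theorem~\ref{gap}).

\section{Possible profiles}\label{sec:shapes}

\subsection{Sets and boxes}

From now on $l\ge2$. Both profiles can be expressed in terms of finite sets. For
$S\subset(\B^n)^l$ containing $\vx$, let
$$
\delta(\vx,S)=C(S)+\log|S|-C(\vx).
$$
This quantity is at least $-O(\log n)$. A \emph{box} is a set
$X_1\times\dots\times X_l$ with \emph{sides} $X_\nu\subset\B^n$.

\begin{lemma}\label{boxes}
The profile $P_{\vx}$ is $O(\log n)$-close to the set of all $(a,b)\in\N^2$ such
that some box $R\ni\vx$ has $C(R)\le a$ and $\delta(\vx,R)\le b$. The same holds
for $P_{[\vx]}$ with arbitrary subsets of $(\B^n)^l$ in place of boxes.
\end{lemma}

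\begin{proof}
Given $P$ with non-zero likelihood, put $k_\nu=\lceil-\log P(x_\nu)\rceil$. Let
$X_\nu=\B^n$ if $k_\nu\ge n$, and $X_\nu=\{x\in\B^n\mid P(x)\ge2^{-k_\nu}\}$
otherwise. Then $|X_\nu|\le2^{k_\nu}$, and the box with these sides contains
$\vx$ and has complexity at most $C(P)+O(\log n)$. Conversely, given a box, let
$P$ be the average of the uniform distributions on its sides; then
$P(x_\nu)\ge1/(l|X_\nu|)$. The same argument for the single string $[\vx]$ gives
the second claim.
\end{proof}

\subsection{Admissible pairs of curves}

For a non-increasing function $f\colon\N\to\N$ we write
$$
E(f)=\{(a,b)\in\N^2\mid b\ge f(a)\},\qquad \Delta f(a)=f(a-1)-f(a).
$$

\begin{definition}
A pair $(f,g)$ of non-increasing functions $\N\to\N$ is \emph{admissible} if both
functions are eventually zero, $g\le f$, and
\begin{equation}\label{adm}
\Delta f(a)\le l\,\Delta g(a)+l-1\qquad\text{for all }a\ge1.
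\end{equation}
It is \emph{balanced} if in addition $f(a)\ge f(0)-(l-1)a$ for all $a$. We denote
by $C(f,g)$ the complexity of the two lists of non-zero values.
\end{definition}

\begin{example}
Let $x_1=\dots=x_l$ be a random $n$-bit string. The diagonal is a simple set of
negligible deficiency, so $P_{[\vx]}$ corresponds to $g=0$. A best box of
complexity $a\le n$ fixes the first $a$ bits of each string, so $P_{\vx}$
corresponds to $f(a)=(l-1)(n-a)$. Here \eqref{adm} is an equality for $a\le n$.
\end{example}

The main result of this section says that there are no other constraints.

\begin{theorem}\label{main}
\textup{(a)} For every $\vx\in(\B^n)^l$ there is an admissible pair $(f,g)$ such
that $P_{\vx}$ and $P_{[\vx]}$ are $O(\log n)$-close to $E(f)$ and $E(g)$,
respectively. If $C(x_\nu)\ge n-d$ for all $\nu$, where $d\ge0$, then with
precision $O(d+\log n)$ the same holds for a balanced pair with $f(0)=nl-C(\vx)$.

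\textup{(b)} Let $(f,g)$ be admissible, let $f(T)=0$, and let
\begin{equation}\label{length}
n\ge T+\frac{T+f(0)}{l}.
\end{equation}
Put $\epsilon=C(f,g)+\log n$. There is a tuple $\vx\in(\B^n)^l$ of complexity
$nl-f(0)+O(\epsilon)$ such that $P_{\vx}$ and $P_{[\vx]}$ are $O(\epsilon)$-close
to $E(f)$ and $E(g)$, respectively. If $(f,g)$ is balanced, then also
$C(x_\nu)\ge n-O(\epsilon)$ for all $\nu$.
\end{theorem}

The profile of an incompressible string is close to $\N^2$. So in the balanced
case part~(b) prescribes the profile of the tuple together with all the
one-dimensional data~\eqref{data}.

\subsection{The proof of Theorem~\ref{main}(a)}

Let $m=C(\vx)$. Denote by $F(a)$ the least deficiency of a box of complexity at
most $a$ containing $\vx$, and by $G(a)$ the same minimum over arbitrary subsets
of $(\B^n)^l$. Let $a_0=O(\log n)$ be the complexity of $(\B^n)^l$. Both
functions are non-increasing, and for $a\ge a_0$ we have
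\begin{equation}\label{trivial}
-O(\log n)\le G(a)\le F(a)\le nl-m+a_0 .
\end{equation}
We first prove an approximate form of~\eqref{adm}. The second step of the proof
adapts the standard models of~\cite{GTV,VV04}.

\begin{lemma}\label{slope}
There is an integer $e=O(\log n)$ such that for all $b\ge a\ge a_0$
$$
F(a+e)\le F(b)+(l-1)(b-a)+l\bigl(G(a)-G(b+e)\bigr)+O(\log n).
$$
\end{lemma}

\begin{proof}
The $O(\log n)$ terms in the complexity bounds below do not depend on $e$, and we
take $e$ larger than all of them.

Let the box $R=X_1\times\dots\times X_l$ attain $F(b)$ and let the set $S$ attain
$G(a)$. Put $r=C(R)\le b$, $k=C(S)\le a$ and $j=\lceil\log|S|\rceil$. If
$r\le a$, then $F(a+e)\le F(b)$ and we are done. So assume $a<r$.
By~\eqref{trivial} we have $r=O(n)$, and hence each of $a,j,k,r$ takes
$O(\log n)$ bits.

Call a box \emph{small} if for each $\nu$ its $\nu$th side has at most
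$2^{\lceil\log|X_\nu|\rceil}$ elements. The \emph{hull} of several boxes is the
least box containing them. The hull of at most $2^t$ small boxes has log-size at
most $\log|R|+lt+l$. If such a hull contains $\vx$ and has complexity at most
$a+O(\log n)$, then
$$
F(a+e)\le F(b)-(r-a)+lt+O(\log n).
$$
It therefore suffices to find such a hull with
\begin{equation}\label{goal}
t\le r-a+G(a)-G(b+e)+O(\log n).
\end{equation}

\emph{Step 1: portions.} Run all programs of length at most $r$ in parallel, and
collect the small boxes they print into portions. Close the current portion when
it has $2^{r-a}$ boxes, and also whenever a program of length at most $a$ halts.
At most $2^{a+2}$ portions are closed, so the hull of a closed portion has
complexity at most $a+O(\log n)$. If $R$ is in a closed portion, we
get~\eqref{goal} with $t=r-a$.

Otherwise no program of length at most $a$ halts after $R$ appears. Then from $R$
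and $O(\log n)$ bits we can find all halting programs of length at most $a$. We
assume this from now on.

\emph{Step 2: a set that is simple given $R$.} List the subsets of $(\B^n)^l$ of
complexity at most $k$ and size at most $2^j$ in order of appearance. The length
of the list is less than $2^{k+1}$. Write it as a sum of distinct powers of two,
in decreasing order, and cut the list into consecutive blocks of these lengths.
Let $S$ lie in the block of length $2^s$, and let $S'$ be the union of this
block. The number of sets before the block is a multiple of $2^s$. Moreover,
Step~1 lets us compute the whole list from $R$. Thus
$$
\vx\in S',\quad |S'|\le2^{j+s},\quad C(S')\le k-s+O(\log n),\quad
C(S'\cnd R)=O(\log n).
$$

\emph{Step 3: a greedy cover.} For an integer $\theta\ge0$ consider the following
procedure: while some small box contains at least $2^\theta$ uncovered elements
of $S'$, select the first such box. At most $2^{j+s-\theta}$ boxes are selected.
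For $\theta=0$ they cover $S'$, and for $\theta>j+s$ there are none. Let $\theta$
be the largest value for which $\vx$ is covered.

Let $S''$ be the part of $S'$ left uncovered for the value $\theta+1$. The set
$S''\cap R$ contains $\vx$. It has fewer than $2^{\theta+1}$ elements because $R$
is small, and its complexity is at most $r+O(\log n)$. Hence
\begin{equation}\label{theta}
G(b+e)\le r+\theta-m+O(\log n).
\end{equation}
Now divide the boxes selected for $\theta$ into at most $2^{a-k+s}$ groups of at
most $2^t$ boxes, where $t=\max\{0,\,j+k-a-\theta\}$. The hull of one group
contains $\vx$. Its complexity is at most $C(S')+(a-k+s)+O(\log n)\le
a+O(\log n)$. Since $j+k\le m+G(a)+1$, inequality~\eqref{theta}
gives~\eqref{goal}.
\end{proof}

\begin{proof}[Proof of \textup{(a)}]
The singleton $\{\vx\}$ is a box, so there is an integer constant $c$ with
$F(a)\le c$ for all large $a$. Define
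$$
\phi(a)=\max\{0,\lceil F(a+a_0)\rceil-c\},\qquad
g(a)=\max\{0,\lceil G(a+a_0)\rceil-c\}.
$$
These functions are non-increasing and eventually zero, and $g\le\phi$. By
Lemma~\ref{boxes} and~\eqref{trivial}, the sets $E(\phi)$ and $E(g)$ are
$O(\log n)$-close to $P_{\vx}$ and $P_{[\vx]}$. The inequality of
Lemma~\ref{slope} holds for $\phi$ and $g$ whenever $b\ge a\ge0$.

Put $\phi(a)=\phi(0)$ for $a<0$, let $\Phi(a)=lg(a)-(l-1)a$, and define
$$
f_0(a)=\min_{v\in\N}\bigl(\phi(v-e)+\max\{0,\Phi(a)-\Phi(v)\}\bigr),
\qquad f=\max\{f_0,g\}.
$$
The property $0\le\Delta h\le\Delta\Phi$ holds for $h=g$ and for each function of
$a$ under the minimum. It is preserved by minima and maxima, so it holds for $f$.
This gives monotonicity and~\eqref{adm}. We claim that
\begin{equation}\label{sandwich}
\phi(a+e)-O(\log n)\le f(a)\le\phi(a-e).
\end{equation}
For the upper bound take $v=a$. For the lower bound, the terms with $v\le a+e$
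are at least $\phi(a+e)$ by monotonicity, and the other terms are estimated by
Lemma~\ref{slope} with $b=v-e$. So $(f,g)$ is admissible and $E(f)$ is
$O(\log n)$-close to $P_{\vx}$.

Suppose that $C(x_\nu)\ge n-d$ for all $\nu$. Each side of a box $R\ni\vx$ then
has log-size at least $n-d-C(R)-O(\log n)$. Together with~\eqref{trivial}
and~\eqref{sandwich} this gives
$$
f(a)\ge nl-m-(l-1)a-O(d+\log n),\qquad f(0)\le nl-m+O(\log n).
$$
Replace $f(a)$ by $\max\{f(a),f(0)-(l-1)a\}$. The values change by $O(d+\log n)$,
and the pair stays admissible and becomes balanced.
\end{proof}

\subsection{The proof of Theorem~\ref{main}(b)}

We need two lemmas, whose proofs are given in the Appendix. The first one finds
an object that has a prescribed chain of simple models and avoids all better
ones. It follows the method of nested sets with thresholds from~\cite{VV10}. We
space the thresholds evenly, in the spirit of~\cite{Gacs}, and this keeps the
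error logarithmic. The \emph{density} of $B$ in $Z$ is $|B\cap Z|/|Z|$.

\begin{lemma}\label{diag}
Let a non-empty finite set $Z$ be partitioned into \emph{cells} at each of the
levels $0,\dots,T$. Assume that $Z$ is the only cell of level $0$, and that each
partition refines the preceding one or equals it. Let $W\ge1$ and $I\ge T$ be
integers. For $0\le i\le I$, call a finite set \emph{$i$-light} if, for every
$a\le T$, its density in every cell of level $a$ is at most $W2^{a-i}$. Let
$\eta$ be the complexity of the system of partitions plus $\log(W+I+1)$. Then
there is $z\in Z$ such that:

\textup{1)} for each $a$, the cell of level $a$ containing $z$ has complexity at
most $a+O(\eta)$;

\textup{2)} every $i$-light set containing $z$ has complexity at least
$i-O(\eta)$.
\end{lemma}

Note that the condition defining $i$-light sets is automatic for $a\ge i$.

The second lemma provides a graph whose edges are not concentrated in unintended
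rectangles. Uniformly random graphs serve this purpose in Muchnik's construction
presented in~\cite{Raz}. We need a graph that also has a prescribed hierarchy of
dense rectangles. We write $u_{<j}$ for the first $j-1$ bits of $u$, and $J_{>t}$
for $\{j\in J\mid j>t\}$.

\begin{lemma}\label{hash}
Let $N\ge0$ and $k\ge1$, and let $L=N+k$ be large enough. From $N$ and $k$ one
can compute a function $H\colon\B^{<N}\times\B^k\to\B$ with the following
property. Let $J\subset\{1,\dots,N\}$, where $|J|\le k-2\log L$, and let
$s\in\B^J$. For $u\in\B^N$ put
$$
\Gamma(u)=\{x\in\B^k\mid H(u_{<j},x)=u_j\oplus s_j\text{ for all }j\in J\}.
$$
Then:

\textup{1)} $2^{k-|J|-1}\le|\Gamma(u)|\le2^{k-|J|+1}$ for all $u$;

\textup{2)} if $0\le t\le N$ and $X\subset\B^k$ has at least $2^{|J_{>t}|}$
elements, then fewer than $2^{N-t}$ strings $u$ satisfy
$|\Gamma(u)\cap X|>10L^2\,|X|\,2^{-|J_{>t}|}$.
\end{lemma}

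\begin{proof}[Proof of \textup{(b)}]
We may assume that $n$ is large. We construct strings of length
$k=n+\lceil3\log n\rceil$ and then delete their last $k-n$ bits. The deletion
changes all complexities and both profiles by $O(\log n)$, since sets and boxes
can be truncated, or extended by all possible suffixes. Put $m=kl-f(0)$.

\emph{The protocol.} Imagine $l$ players, where player $\nu$ holds
$x_\nu\in\B^k$. They send $T+f(0)$ one-bit messages, speaking in cyclic order.
By~\eqref{length}, each player speaks at most $n-T$ times.

Divide the messages into consecutive \emph{stages} $a=1,\dots,T$, with
$1+\Delta f(a)$ messages in stage $a$. By some fixed computable rule, divide
stage $a$ into
$$
1+\min\{\Delta f(a),\Delta g(a)\}
$$
\emph{rounds}, each having between $1$ and $l$ consecutive messages. If
$\Delta f(a)\le\Delta g(a)$, each round has one message. Otherwise the division
is possible precisely because of~\eqref{adm}. No player speaks twice in a round.

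Let $N\le nl$ be the total number of rounds, and take $H$ from Lemma~\ref{hash}.
Here $L=O(n)$, so the lemma applies to all $J$ with $|J|\le n$. The players build
a string $u\in\B^N$ as follows. Each player $\nu$ who speaks in round $j$ sends
$H(u_{<j},x_\nu)$, and $u_j$ is the first message of this round. The other
messages of the round are called \emph{checks}. The \emph{value} of a check is
its sum with $u_j$ modulo $2$.

Let $q(a)$ and $c(a)$ be the numbers of rounds and of checks in the first $a$
stages, and let $r(a)=c(a)+f(a)-g(a)$. Then
\begin{equation}\label{counts}
q(a)+c(a)=a+f(0)-f(a),\qquad q(a)+r(a)=a+f(0)-g(a).
\end{equation}
Also $r(a)-r(a-1)=\Delta g(a)-\min\{\Delta f(a),\Delta g(a)\}\ge0$, so
$c(a)\le r(a)\le r(T)=c(T)$. Every stage has a round, so $q(i)-q(a)\ge i-a$ for
$a\le i\le T$.

\emph{The cells.} Let $Z\subset(\B^k)^l$ be the set of tuples for which the first
$r(0)$ checks have value $0$. A cell of level $a$ consists of the tuples of $Z$
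with given first $q(a)$ bits of $u$ and given values of the first $r(a)$ checks.
Thus a cell fixes all messages of the first $a$ stages and $f(a)-g(a)$ later
checks. We shall see that a box cannot make use of these later checks.

Fix a cell $Z'$ of level $a$. Let $V$ be the set of the $2^{N-q(a)}$ strings $u$
with the prescribed prefix. Let $J^\nu$ be the set of rounds in which player
$\nu$ either speaks first or sends one of the first $r(a)$ checks. For
$j\in J^\nu$, let $s^\nu_j$ be $0$ in the former case and the prescribed value in
the latter. Denote by $\Gamma_\nu(u)$ the sets of Lemma~\ref{hash} for
$J^\nu,s^\nu$. By induction on the rounds, every tuple of
$\Gamma_1(u)\times\dots\times\Gamma_l(u)$ produces the string $u$. Hence $Z'$ is
the disjoint union of these products over $u\in V$.

We have $\sum_\nu|J^\nu|=N+r(a)$. By Lemma~\ref{hash}, each product has size
$\Theta(2^{kl-N-r(a)})$, and so
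\begin{equation}\label{cell}
|Z'|=\Theta(2^{kl-q(a)-r(a)})=\Theta(2^{m+g(a)-a}).
\end{equation}
Keeping only the conditions from the first $q(a)$ rounds, we get a box
$R(Z')\supset Z'$. There are $q(a)+c(a)$ such conditions, so
\begin{equation}\label{box}
|R(Z')|=\Theta(2^{m+f(a)-a}).
\end{equation}

Fix $\nu$ and $x\in\B^k$. If $x\in\Gamma_\nu(u)$, then for $j\in J^\nu$ the bit
$u_j$ is determined by $u_{<j}$. So at most a fraction $2^{-|J^\nu_{>q(a)}|}$ of
the strings $u\in V$ have $x\in\Gamma_\nu(u)$. Within the product for such a $u$,
the condition $x_\nu=x$ has density $O(2^{|J^\nu|-k})$. Therefore the density of
this condition in $Z'$ is
\begin{equation}\label{marginal}
O\bigl(2^{|J^\nu|-|J^\nu_{>q(a)}|-k}\bigr).
\end{equation}

\emph{Light sets.} Let $I=kl$. We claim that for some $W=\poly(n)$:
\begin{itemize}
\item[(i)] for $i\le m$, every set of size at most $2^{m+g(i)-i}$ is $i$-light;
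\item[(ii)] for $i\le T$, every box of size at most $2^{m+f(i)-i}$ is $i$-light;
\item[(iii)] if $(f,g)$ is balanced, then for all $\nu$ and $x$ the set of tuples
with $x_\nu=x$ is $k$-light.
\end{itemize}

Claim (i) follows from~\eqref{cell}, since $g(i)\le g(a)$ for $a\le i$. For
(iii), the first $a$ stages contain $a+f(0)-f(a)\le la$ messages. Each player
sends at most $a$ of them, so~\eqref{marginal} is $O(2^{a-k})$.

For (ii), let $R=X_1\times\dots\times X_l$ be such a box. By~\eqref{counts},
\begin{equation}\label{size}
|R|\le2^{kl-q(i)-c(i)}.
\end{equation}
Consider a cell $Z'$ of level $a\le i$, with the notation above. If
$|X_\nu|<2^{|J^\nu_{>q(a)}|}$ for some $\nu$, then by~\eqref{marginal} the
density of $R$ in $Z'$ is $O(2^{|J^\nu|-k})$. This is $O(2^{a-i})$, because
$|J^\nu|\le n-T$ and $i\le T$.

Otherwise part 2) of Lemma~\ref{hash} applies to all sides of $R$ for every $t$
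with $q(a)\le t\le q(i)$. The first $t$ rounds contain at most $c(i)$ checks, so
$$
\sum_\nu|J^\nu_{>t}|\ge(N-t)+r(a)-c(i).
$$
Put $\rho(u)=\prod_\nu|\Gamma_\nu(u)\cap X_\nu|$, so that
$|R\cap Z'|=\sum_{u\in V}\rho(u)$. For each such $t$, all but at most $l2^{N-t}$
strings $u$ satisfy
$$
\rho(u)\le D_t:=(10L^2)^l\,|R|\,2^{t-N-r(a)+c(i)}.
$$
The strings with $\rho(u)>D_{q(i)}$ form at most a fraction $l2^{q(a)-q(i)}$ of
$V$. Their products have total density $O(2^{q(a)-q(i)})$ in $Z'$. To every other
$u\in V$ assign the least $t\in[q(a),q(i)]$ with $\rho(u)\le D_t$. A given $t$ is
assigned to at most $2l\cdot2^{N-t}$ strings: for $t=q(a)$ use the size of $V$,
and for larger $t$ use $\rho(u)>D_{t-1}$. By~\eqref{size} and~\eqref{cell}, the
sum of $\rho(u)$ over all these strings is at most
$$
\sum_{t=q(a)}^{q(i)}2l\cdot2^{N-t}D_t\le\poly(n)\,2^{kl-q(i)-r(a)}
\le\poly(n)\,2^{q(a)-q(i)}|Z'|.
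$$
Since $q(a)-q(i)\le a-i$, this proves (ii).

\emph{The choice of the tuple.} Let $\vx\in Z$ be given by Lemma~\ref{diag}; here
$\eta=O(\epsilon)$. Its cell of level $T$ and~\eqref{cell} show that
$C(\vx)\le m+O(\epsilon)$. Singletons are $m$-light by (i), so
$C(\vx)=m+O(\epsilon)$. In the balanced case (iii) gives
$C(x_\nu)\ge k-O(\epsilon)$.

For $a\le T$ let $Z'$ be the cell of level $a$ containing $\vx$. Both $Z'$ and
$R(Z')$ have complexity at most $a+O(\epsilon)$. By~\eqref{cell} and~\eqref{box},
their deficiencies are at most $g(a)+O(\epsilon)$ and $f(a)+O(\epsilon)$. For
$a>T$ we use the models of level $T$.

Conversely, let $R\ni\vx$ be a box, and put $i=C(R)+\lambda$ for a large enough
integer $\lambda=O(\epsilon)$. If $i\le T$, then $R$ is not $i$-light by
Lemma~\ref{diag}. By (ii) we have $\log|R|>m+f(i)-i$, that is,
$$
\delta(\vx,R)\ge f(C(R)+\lambda)-O(\epsilon).
$$
If $i>T$, this inequality holds because $f(i)=0$. In the same way (i) gives
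$\delta(\vx,S)\ge g(C(S)+\lambda)-O(\epsilon)$ for every set $S\ni\vx$. It
remains to apply Lemma~\ref{boxes}.
\end{proof}

\section{Pairs with the same one-dimensional data}\label{sec:gap}

In this section $l=2$ and the strings have length $2n$, as in~\cite{Mil}. In both
examples below, as in Milovanov's, each string has complexity $2n$ and each pair
has complexity $3n$, with precision $O(\log n)$.

\subsection{Extractable mutual information}

The mutual information of such a pair is \emph{extractable} if there is $z$ for
which $C(z)$, $C(x_1\cnd z)$ and $C(x_2\cnd z)$ are all $n+O(\log n)$. In the
example of~\cite{Mil} one pair has such a $z$ and the other does not. One might
hope that this is the only obstacle, so that among pairs with extractable
information the data~\eqref{data} determine the profile. This is false.

\begin{corollary}\label{extract}
For every $n$ there are two pairs of $2n$-bit strings, both with extractable
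mutual information, whose data~\eqref{data} agree with precision $O(\log n)$ and
whose profiles are at distance at least $0.5n-O(\log n)$.
\end{corollary}

\begin{proof}
Let $h=\lceil n/2\rceil$. For $a<n$ put
$$
g(a)=h,\qquad f_1(a)=\max\{n-a,h\},\qquad f_2(a)=n,
$$
and let all three functions vanish for $a\ge n$. The pairs $(f_1,g)$ and
$(f_2,g)$ are admissible and balanced. Condition~\eqref{length} holds for $T=n$
and length $2n$. So Theorem~\ref{main}(b) gives two pairs of strings with the
same data~\eqref{data} and with profiles close to $E(f_1)$ and $E(f_2)$. The point
$(n-h,h)$ lies in $E(f_1)$, while every point of $E(f_2)$ has a coordinate at
least $n$. This gives the distance.

We omit logarithmic terms in the rest of the proof. Since $f_1(n)=f_2(n)=0$, each
of the two pairs lies in a box $z$ with $C(z)\le n$ and
$C(z)+C(x_1\cnd z)+C(x_2\cnd z)\le3n$. But $C(x_\nu\cnd z)\ge2n-C(z)$. These
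inequalities force all three complexities to equal $n$.
\end{proof}

\subsection{The largest distance}

The next theorem gives the optimal constant in Milovanov's result.

\begin{theorem}\label{gap}
\textup{(a)} Let $x_1,x_2,y_1,y_2\in\B^{2n}$. If $P_{[x_1,x_2]}$ and
$P_{[y_1,y_2]}$ are $\epsilon$-close, then $P_{x_1,x_2}$ and $P_{y_1,y_2}$ are
$(n+\epsilon+O(\log n))$-close.

\textup{(b)} For every $n$ there are pairs $(x_1,x_2)$ and $(y_1,y_2)$ of
$2n$-bit strings whose data~\eqref{data} agree with precision $O(\log n)$ and
whose profiles are at distance at least $n-O(\log n)$.
\end{theorem}

\begin{proof}[Proof of \textup{(a)}]
Let $(a,b)\in P_{x_1,x_2}$. Boxes are sets, so by Lemma~\ref{boxes} and the
assumption there is a set $S\ni(y_1,y_2)$ of complexity at most
$a+\epsilon+O(\log n)$ and deficiency at most $b+\epsilon+O(\log n)$. We turn $S$
into a box.

Write $S_y=\{y'\mid(y,y')\in S\}$ and $d=\lfloor\log|S_{y_1}|\rfloor$. Let $X$ be
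the set of all $y$ with $2^d\le|S_y|<2^{d+1}$. Then $|X|\,2^d\le|S|$. Put
$t=\lceil\frac12\log|X|\rceil\le n$, and cut $X$ into at most $2^t$ parts of size
at most $2^t$. Let $X'$ be the part containing $y_1$. The box
$$
R=X'\times\bigcup_{y\in X'}S_y
$$
contains $(y_1,y_2)$ and has size at most $2^{2t+d+1}\le8|S|$. Its complexity is
at most $C(S)+n+O(\log n)$. So passing from $S$ to $R$ increases both parameters
by at most $n+O(\log n)$. The other inclusion is symmetric.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
For $w=w_1w_2$ and $r=r_1r_2$, where all four halves have length $n$, put
$$
(x_1,x_2)=(w_1r_1,\;w_2r_2),\qquad (y_1,y_2)=(r,\;r\oplus w).
$$
The two concatenations are related by a bijection of $\B^{4n}$ computable from
$n$, so their profiles are $O(\log n)$-close. We will choose $w$ of complexity
about $n$ and $r$ random given $w$. The string $w$ plays the role of an
antistochastic string~\cite{Anti}: it has no useful model simpler than itself.

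Apply Lemma~\ref{diag} to the set $Z$ of all $2^{4n}$ pairs $(w,r)$, with $T=n$,
$W=1$ and $I=3n$. At levels below $n$ the only cell is $Z$. The cells of level
$n$ are the sets $\{w\}\times\B^{2n}$. A set is $i$-light if its density is at
most $2^{-i}$ in $Z$ and at most $2^{n-i}$ in each cell of level $n$. The lemma
gives a pair $(w,r)$ with $C(w)\le n+O(\log n)$.

Singletons are $3n$-light, so $C(w,r)=3n+O(\log n)$. Fixing the value of any one
of $x_1,x_2,y_1,y_2$ defines a set of density $2^{-2n}$ in $Z$ and at most
$2^{-n}$ in a cell of level $n$. This set is $2n$-light. Hence all four strings
have complexity $2n-O(\log n)$, and their profiles are $O(\log n)$-close to
$\N^2$. So the data~\eqref{data} agree.

The box $w_1\B^n\times w_2\B^n$ contains $(x_1,x_2)$. It has size $2^{2n}$ and
complexity at most $n+O(\log n)$. Hence $P_{x_1,x_2}$ contains a point within
$O(\log n)$ of $(n,0)$.

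Now let $i\le2n$, and let $R=X\times Y$ be a box of size at most $2^{4n-i}$. The
set
$$
\{(w',r')\mid r'\in X,\ r'\oplus w'\in Y\}
$$
has density at most $2^{-i}$ in $Z$. For a fixed $w'$ it contains at most
$\min\{|X|,|Y|\}\le2^{2n-i/2}$ pairs. So its density in a cell of level $n$ is at
most $2^{-i/2}\le2^{n-i}$, and it is $i$-light. If $(y_1,y_2)\in R$, we conclude
that $C(R)\ge i-O(\log n)$.

Thus every box $R\ni(y_1,y_2)$ satisfies $C(R)\ge2n-O(\log n)$ or
$C(R)+\log|R|\ge4n-O(\log n)$. By Lemma~\ref{boxes}, every
$(a,b)\in P_{y_1,y_2}$ has $a\ge2n-O(\log n)$ or $b\ge n-O(\log n)$. All such
points are at distance at least $n-O(\log n)$ from $(n,0)$.
\end{proof}

\section*{An open question}

Which admissible pairs are realized by strings too short to
satisfy~\eqref{length}? Further constraints do appear. For example, the proof of
Theorem~\ref{gap}(a) shows that a pair of $n$-bit strings has
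$f(a+n/2)\le g(a)+n/2$, up to logarithmic shifts in both coordinates.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{diag}]
Let $\lambda=\lceil\log(W(I+1)(T+2))\rceil=O(\eta)$. Enumerate all pairs $(B,i)$
such that $B$ is $i$-light and $C(B)<i-\lambda$. There are fewer than
$2^{i-\lambda}$ pairs for each $i$. When a pair appears, mark the elements of $B$
as \emph{deleted}. This raises the density of deleted elements in any cell of
level $a$ by at most $W2^{a-i}$. The sum of these bounds over all pairs is at
most
\begin{equation}\label{budget}
\sum_{i=0}^I2^{i-\lambda}\,W2^{a-i}\le\frac{2^a}{T+2}.
\end{equation}

We maintain a chain of cells $Z=Z_0\supset Z_1\supset\dots\supset Z_T$, one for
each level, such that the deleted elements have density at most $(a+1)/(T+2)$ in
$Z_a$. Start with the first chain in some fixed order. By~\eqref{budget} the
condition always holds for $a=0$. If a deletion violates it, let $b\ge1$ be the
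least level where it is violated, and call this a \emph{failure at level $b$}.
Then choose $Z_b,\dots,Z_T$ anew, each time taking the first subcell of the
preceding cell with the least density of deleted elements. In all the new cells
this density is at most that in $Z_{b-1}$, and hence at most $b/(T+2)$.

So whenever a cell $Z_a$ is chosen, its density of deleted elements is at most
$a/(T+2)$. Before this cell causes a failure at level $a$, the density must grow
by more than $1/(T+2)$. Different failures at level $a$ use disjoint periods of
time. By~\eqref{budget} there are at most $2^a$ of them. Therefore $Z_a$ is
chosen at most $1+2+\dots+2^a<2^{a+1}$ times.

The process is computable from $O(\eta)$ bits, so the final cell $Z_a$ is
described by its ordinal number in $a+O(\eta)$ bits. The final $Z_T$ contains an
element that is never deleted, and we take it as $z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{hash}]
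We show that a uniformly random $H$ has the required properties with positive
probability. A suitable function can then be found by exhaustive search.

For fixed $u,J,s$, the size of $\Gamma(u)$ is binomial with mean
$2^{k-|J|}\ge L^2$. By the Chernoff bound, part 1) fails for some $u,J,s$ with
probability at most $6^N\cdot2e^{-L^2/8}<1/2$.

For part 2), fix $J$ and $s$, and put $M=2^{|J|}$. Call $U\subset\B^N$
\emph{thin} if $|U|=M$ and, for every $d\le N$, at most $2^{|J_{>d}|}$ elements
of $U$ have any given prefix of length $d$. We first show that with high
probability
\begin{equation}\label{thin}
\sum_{u\in U}|\Gamma(u)\cap Y|\le10L^2M
\quad\text{for all thin $U$ and all $Y\subset\B^k$ of size $M$.}
\end{equation}

Fix a thin $U$ and a string $x$. Let $A_u$ be the event $x\in\Gamma(u)$, and let
$\xi_x$ be the number of $u\in U$ for which $A_u$ holds. Then
$\mathbf{E}\,\xi_x=1$. Condition on an event $A_{u^1}\cap\dots\cap A_{u^p}$ of
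positive probability. For $u\in U$, let $d$ be the length of its longest common
prefix with one of $u^1,\dots,u^p$. If $d+1\in J$, then $A_u$ contradicts the
condition. The bits $H(u_{<j},x)$ with $j\ge d+2$ are independent of the
condition. In all cases, therefore, the conditional probability of $A_u$ is at
most $2^{-|J_{>d}|}$.

By thinness, at most $p\,2^{|J_{>d}|}$ strings $u\in U$ have a given value of
$d$. So the conditional expectation of $\xi_x$ is at most $p(N+1)\le pL$. Summing
over $u^1,\dots,u^p\in U$, we get
$\mathbf{E}\,\xi_x^{p+1}\le pL\,\mathbf{E}\,\xi_x^p$ for $p\ge1$. Hence
$\mathbf{E}\,\xi_x^p\le p!\,L^p$, and
$$
\mathbf{E}\,e^{\xi_x/(2L)}\le\sum_{p\ge0}2^{-p}=2.
$$
The variables $\xi_x$ for different $x$ are independent, and the sum
in~\eqref{thin} equals $\sum_{x\in Y}\xi_x$. By Markov's inequality it exceeds
$10L^2M$ with probability at most $2^Me^{-5LM}$. There are at most $2^{LM}$ pairs
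$(U,Y)$, so~\eqref{thin} fails with probability at most $2^{-3L}$. There are at
most $3^N\le2^{2L}$ pairs $(J,s)$. Thus some $H$ satisfies both 1)
and~\eqref{thin} for all of them.

We now derive 2) for this $H$. Removing the elements $j\le t$ from $J$ only
enlarges the sets $\Gamma(u)$, so we may assume $J=J_{>t}$. Then
$M=2^{|J|}\le2^{N-t}$ and $|X|\ge M$. Suppose that $2^{N-t}$ strings $u$ satisfy
$|\Gamma(u)\cap X|>10L^2|X|/M$. List them lexicographically, and let $U$ consist
of every $(2^{N-t}/M)$th string of the list.

The set $U$ is thin. Indeed, the strings with a given prefix of length $d\ge t$
occupy at most $2^{N-d}$ consecutive places in the list. So at most
$\lceil M2^{t-d}\rceil\le2^{|J_{>d}|}$ of them are in $U$. For $d<t$ the required
bound is $M$.

We have $\sum_{x\in X}\xi_x=\sum_{u\in U}|\Gamma(u)\cap X|>10L^2|X|$. Let $Y$
consist of $M$ elements of $X$ with the largest values of $\xi_x$. Then
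$\sum_{x\in Y}\xi_x>10L^2M$, which contradicts~\eqref{thin}.
\end{proof}

\end{document}
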